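\documentclass[10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Unimodality and Transient Bimodality for the Halfin-Whitt Diffusion and the Erlang A Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask whether the distribution of a many-server queue, started from a fixed state, keeps a single peak on its way to equilibrium. For the $M/M/m+M$ queue we prove that it does so, for all arrival rates, numbers of servers and initial states, if and only if the abandonment rate lies between one half and twice the service rate. More generally, a diffusion on the line with constant noise and potential $U$ has unimodal transition densities if $0<\kappa\le U''\le 2\kappa$, and the factor $2$ is optimal. For the Halfin-Whitt diffusion with any drift parameter $\beta>0$ there is a sharp threshold $x_*(\beta)$. If the initial state is at most $x_*$ the density is always unimodal. Otherwise it has exactly two peaks during one bounded time interval, and one peak at all other times. We show that $x_*=\beta/2+5/\beta+O(\beta^{-2})$ as $\beta\to\infty$, and $x_*\sim(\sqrt{2\pi}\,\beta^{-1}\log 2)^{1/4}$ as $\beta\to0$. The proofs use total positivity, a maximum principle for a nonlocal quantity, and Laplace transforms.
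\end{abstract}

\section{Introduction}

Let $N(t)$ be the number of customers in the $M/M/m+M$, or Erlang A, queue. There are $m$ servers of unit rate, the arrival rate is $\lambda$, and each waiting customer abandons at rate $\eta\ge0$. If $\lambda=m-\beta\sqrt m$ and $m\to\infty$, then $(N(t)-m)/\sqrt m$ converges to a diffusion $X(t)$ with drift $-\beta-x$ for $x<0$ and $-\beta-\eta x$ for $x>0$. This is due to Halfin and Whitt \cite{hal} for $\eta=0$, and to Garnett, Mandelbaum and Reiman \cite{gar} for $\eta>0$. We write $p(x,t)=p(x,t;x_0)$ for the density of $X(t)$ given $X(0)=x_0$.

Laplace transforms of the transient distributions are obtained in \cite{lee}, \cite{lee2}, \cite{kne}, and rates of convergence to equilibrium in \cite{gam}, \cite{lee}, \cite{ngu}. Zhen and Knessl \cite{zhe} take $\eta=0$, $x_0=\beta X_0>0$ and $\beta\to\infty$, and describe how the probability mass crosses the interface $x=0$. To leading order it crosses as one Gaussian peak. They also find a wave reflected from the interface, which is smaller by a factor $O(\beta^{-2})$ and is nowhere the dominant term.

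Here we ask whether the mass really does travel as one peak. The initial law is a point mass, and the equilibrium density is log-concave, so one might expect that it does. However, near the top of the Gaussian the reflected wave has a curvature as large as that of the leading term. We shall see that it splits the peak when $X_0>1/2$. The splitting is not confined to large $\beta$, and for every $\beta>0$ it occurs exactly when $x_0$ exceeds a threshold. In the other direction, we prove that no splitting can occur if the slope of the restoring force is positive and varies by at most a factor of two. This holds for general drifts, and also for the discrete queue.

We mention the closest earlier work known to us. For birth-death processes the \emph{ratio} of the transient to the stationary distribution is unimodal (see \cite{din}, section 4), but this says little about the distribution itself. Keilson and Kester \cite{kei} studied chains that preserve the unimodality of every initial law. The Erlang A queue with $\eta\ne1$ is in general not such a chain, since a flat shoulder in the initial law grows at different rates on the two sides of $m$. Preservation of log-concavity is not available either, as Kolesnikov \cite{kol} showed that it characterizes the Ornstein-Uhlenbeck semigroups. Weakened log-concavity bounds for fundamental solutions are given in \cite{cha}. Transient bimodality has long been observed in physical models \cite{bar}, and \"Ocal et al.\ \cite{oca} recently proposed an order-of-magnitude criterion for it, based on first passage times. We are not aware of an earlier sharp criterion of the kind given here.

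Our use of sign changes is classical. It rests on the total positivity of Karlin and McGregor \cite{kmg}, \cite{kar}, and on Sturm's description of multiple zeros of solutions to parabolic equations (see \cite{ang}). The main new ingredient is the comparison in Lemma \ref{lemma3}.

In section 2 we state and interpret the results. In section 3 we prove unimodality under the factor-two condition. In section 4 we establish the threshold for fixed $\beta$, and in section 5 we evaluate it for large and small $\beta$.

\section{Summary of results}

A density or a sequence is \emph{unimodal} if it is nondecreasing up to some point and nonincreasing thereafter. We consider diffusions
\begin{equation}\label{2_sde}
dX=-b(X)\,dt+\sqrt2\,dW,\qquad X(0)=x_0,
\end{equation}
where $b=U'$ is Lipschitz and $U(0)=0$. The density satisfies $p_t=p_{xx}+(bp)_x$. We first give the general condition for unimodality.

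\begin{theorem}\label{theorem1}
Let $\kappa>0$.
\begin{enumerate}
\item[(i)] Let $N(t)$ be a birth-death process on $\{0,1,2,\dots\}$ with constant birth rate $\lambda>0$ and death rates $d_n$, where
\begin{equation}\label{2_pinch}
d_0=0,\qquad \kappa\le d_{n+1}-d_n\le2\kappa\quad(n\ge0).
\end{equation}
Then the distribution of $N(t)$ is unimodal for every fixed initial state and every $t>0$.
\item[(ii)] If $\kappa\le b'\le2\kappa$ almost everywhere, then $p(\cdot,t;x_0)$ is unimodal for every $x_0$ and every $t>0$.
\end{enumerate}
\end{theorem}

We next specialize to the queueing drift
\begin{equation}\label{2_b}
b(x)=\left\{\begin{array}{ll}\beta+\eta x,& x\ge0\\ \beta+x,& x\le0.\end{array}\right.
\end{equation}

\begin{theorem}\label{theorem2}
Let $b$ be given by (\ref{2_b}), with $\beta>0$ and $0\le\eta<1$.
\begin{enumerate}
\item[(i)] Whenever $p(\cdot,t;x_0)$ is not unimodal, it has exactly two local maxima, one in $x<0$ and one in $x>0$.
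\item[(ii)] Either the density is unimodal for all $x_0$ and $t$, or there are finite numbers $x_*,t_*>0$ with the following properties. The density is unimodal if $x_0\le x_*$ or $t\le t_*$. For each $x_0>x_*$ it is bimodal precisely for $t$ in a nonempty bounded interval $(t_-,t_+)$. As $x_0$ increases from $x_*$ to $\infty$, $t_-$ increases from $t_*$ to $\infty$.
\item[(iii)] For the Halfin-Whitt diffusion ($\eta=0$) the second alternative holds for every $\beta>0$.
\end{enumerate}
\end{theorem}

The proof identifies $(x_*,t_*)$ as the unique solution $(x_0,t)$ of $p_x(0,t)=p_{xx}(0^+,t)=0$. As in \cite{zhe} we set $\varepsilon=\beta^{-2}$.

\begin{theorem}\label{theorem3}
The quantities in Theorem \ref{theorem2} behave as follows.
\begin{enumerate}
\item[(i)] $\eta=0$, $\beta\to\infty$:
\begin{equation}\label{2_large}
x_*=\frac\beta2+\frac5\beta+O(\beta^{-2}),\qquad t_*=\frac12+\frac4{\beta^2}+O(\beta^{-3}).
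\end{equation}
\item[(ii)] $\eta=0$, $\beta\to\infty$, $x_0=\beta X_0$ with $X_0>1/2$ fixed:
\begin{equation}\label{2_window}
t_-=X_0-2X_0\,\varepsilon+o(\varepsilon),\qquad t_+=X_0-\big[1+\log(2X_0)\big]\varepsilon+o(\varepsilon).
\end{equation}
\item[(iii)] $\eta=0$, $\beta\to0^+$:
\begin{equation}\label{2_small}
x_*\sim\bigg(\frac{\sqrt{2\pi}\,\log2}{\beta}\bigg)^{1/4},\qquad t_*\sim\frac{x_*^2}2.
\end{equation}
\item[(iv)] $0<\eta<1/2$ fixed, $\beta\to\infty$: the second alternative in Theorem \ref{theorem2}(ii) holds for all large $\beta$, and
\begin{equation}\label{2_eta}
\frac{x_*}\beta\to\frac1\eta\bigg[\sqrt{\frac{1-\eta}{1-2\eta}}-1\bigg],\qquad t_*\to\frac1{2\eta}\log\frac{1-\eta}{1-2\eta}.
\end{equation}
\end{enumerate}
\end{theorem}

Thus for $\eta=0$ the threshold is not monotone in $\beta$, but diverges at both ends. To interpret (\ref{2_large}) and (\ref{2_window}), let $x_0=\beta X_0>0$, $x=\chi/\beta\ge0$ and $t=X_0+\varepsilon S$. We shall show that, locally uniformly in $(\chi,S)$,
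\begin{equation}\label{2_profile}
\beta\,\frac{p_x(x,t)}{p(x,t)}\to\Phi(\chi)\equiv-\frac{\chi+S}{2X_0}-e^{-\chi},\qquad\beta\to\infty.
\end{equation}
The first term comes from free Brownian motion and the second from the reflected wave in Theorem 2(i) of \cite{zhe}. Their sum fails to be monotone exactly when $X_0>1/2$. In this scaling the second peak is slight, as its duration and its relative height above the trough are both $O(\varepsilon)$. For fixed $\beta$ and $x_0\to\infty$ the splitting is pronounced, with a positive fraction of the mass in each peak (see (\ref{4_clt})).

The limits in (\ref{2_eta}) become infinite as $\eta\uparrow1/2$, which is just where Theorem \ref{theorem1} begins to apply. Together the two results give the following.

\begin{theorem}\label{theorem4}
For $\eta\ge0$ the following are equivalent:
\begin{enumerate}
\item[(i)] $1/2\le\eta\le2$.
\item[(ii)] In the Erlang A queue the distribution of $N(t)$ is unimodal for all $m$, $\lambda$, $t$ and all fixed initial states.
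\item[(iii)] For the drift (\ref{2_b}) the density $p(\cdot,t;x_0)$ is unimodal for all real $\beta$ and $x_0$, and all $t>0$.
\end{enumerate}
In particular the factor $2$ cannot be increased in either part of Theorem \ref{theorem1}.
\end{theorem}

We shall use repeatedly that the transition kernel of a birth-death process, or of a one-dimensional diffusion, is totally positive \cite{kmg}. Hence (\cite{kar}, chapter 5) applying the kernel to a signed measure cannot increase the number of sign changes, and if this number is unchanged then so is the order of the signs. We note one consequence. Let $p$ be the distribution at time $t$ from a fixed initial state, and let $P(t')$ be the evolution of any finite positive measure up to a time $t'>t$. Then
\begin{equation}\label{2_ratio}
p/P(t')\ \textrm{ has no strict interior local minimum.}
\end{equation}
Indeed, for $c>0$ the difference $p-cP(t')$ evolves from a point mass minus $cP(t'-t)$, and so it cannot have the signs $+,-,+$.

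\section{Analysis of the birth-death process}

Here we prove Theorem \ref{theorem1}. In view of (\ref{2_ratio}), we can exclude a local minimum of $p$ at a given state by finding an older solution with a local maximum there. We use solutions that start from exponentially tilted equilibria.

Let $\Delta_n=d_{n+1}-d_n$ and $\pi_n=\lambda^n/(d_1\cdots d_n)$. We fix $a$ with either $a\ge2$ (Case A) or $0<a\le1/2$ (Case B), and set
$$h_n(t)=\mathrm E\big[a^{N(t)}\,\big|\,N(0)=n\big],\qquad P_n(t)=\pi_nh_n(t).$$
By reversibility $P$ is the evolution of the measure $\pi_na^n$. With a dot denoting $d/dt$, we also define
$$u_n=h_{n+1}-h_n,\quad g_n=\frac{u_n}{h_n},\quad q_n=1+g_n,\quad w_n=q_n-q_{n-1},\quad r_n=\frac{\dot h_n}{h_n},\quad s_n=\frac{\dot u_n}{u_n}.$$
The backward equation gives
\begin{equation}\label{3_back}
\dot h_n=\lambda u_n-d_nu_{n-1},\qquad \dot u_n=\lambda u_{n+1}+d_nu_{n-1}-(\lambda+d_{n+1})u_n.
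\end{equation}
Couple the processes started from $n$ and $n+1$ so that they move in parallel until they merge. Merging occurs at rate $\Delta_N$, where $N$ is the lower process. Then $u_n=(a-1)\,\mathrm E_n\big[a^{N(t)}\exp\big(-\int_0^t\Delta_{N(t')}dt'\big)\big]$, so that
\begin{equation}\label{3_g}
e^{-2\kappa t}\le\frac{g_n}{a-1}\le e^{-\kappa t}.
\end{equation}
Thus on bounded time intervals $q_n$, $|g_n|$ and $u_{n+1}/u_n$ are bounded and bounded away from zero, uniformly in $n$, while $r_n$ and $s_n$ are $O(n+1)$.

For a sequence $f=(f_n)_{n\ge1}$ we define
$$(\mathcal Af)_n=\lambda q_nf_{n+1}-\frac{d_n}{q_{n-1}}f_n,\qquad n\ge0,$$
where terms containing $d_0$ are absent. From $r_n=\lambda g_n-d_ng_{n-1}/q_{n-1}$ we obtain
\begin{equation}\label{3_gdot}
\dot g_n=q_n(r_{n+1}-r_n)=(\mathcal Aw)_n-\Delta_ng_n.
\end{equation}
We need the following maximum principle.

\begin{lemma}\label{lemma1}
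Let $M\ge2$, and let $f_n\in C^1[0,t_0]$, $n\ge1$, satisfy $f_n(0)\ge0$ and $f_n\ge-Mn$. Suppose that whenever $f_n(t)<0$,
$$\dot f_n\ge A_nf_{n+1}+B_nf_{n-1}-C_nf_n,$$
where $0\le A_n(t)\le M$, $0\le B_n(t)\le MC_n(t)$ and $B_1=0$. Then $f_n\ge0$ for all $n$.
\end{lemma}

To prove this let $\Psi_n=M^ne^{(M^2+1)t}$, which satisfies the same differential inequality strictly. For $c>0$ the sum $f_n+c\Psi_n$ is positive at $t=0$, and also for all large $n$. At a first zero of this sum we have $f_n<0$, and then the sum has a positive time derivative, which is impossible. Letting $c\to0$ gives the lemma.

\begin{lemma}\label{lemma2}
The sequences $r_n$ and $s_n$ are nonincreasing in $n$ in Case A, and nondecreasing in Case B.
\end{lemma}

At $t=0$ we have $r_{n+1}-r_n=-\Delta_n(1-1/a)$ and $s_n=r_n-\Delta_n$, so that $s_{n+1}-s_n=\Delta_n/a-\Delta_{n+1}$. Both differences have the stated sign, by (\ref{2_pinch}). Since $\dot h$ solves the same equation as $h$, we have $\dot r=\mathcal Ae$, where $e_n=r_n-r_{n-1}$. Hence $\dot e_n=(\mathcal Ae)_n-(\mathcal Ae)_{n-1}$, and Lemma \ref{lemma1} applies to $-e$ in Case A and to $e$ in Case B. By the second equation in (\ref{3_back}) the same argument applies to $s$, with $q_n$ replaced by $u_{n+1}/u_n$.

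We now bound $w_n$, which measures the convexity of $\log h_n$. Let $\delta_n=\Delta_n-\kappa\in[0,\kappa]$, and for $n\ge1$ set
\begin{equation}\label{3_omega}
\omega_n=\frac1{\lambda P_{n-1}h_n}\sum_{j\in I_n}\delta_jP_j|u_j|,\qquad I_n=\left\{\begin{array}{ll}\{0,\dots,n-1\},&\textrm{Case A}\\ \{n,n+1,\dots\},&\textrm{Case B.}\end{array}\right.
\end{equation}
In Case B the series may be differentiated termwise, as $\pi_j$ decays factorially.

\begin{lemma}\label{lemma3}
We have $w_n(t)\le\omega_n(t)$ for all $n\ge1$ and $t\ge0$.
\end{lemma}

To prove this we first use $d_n\pi_n=\lambda\pi_{n-1}$ to write
$$P_nh_n(\mathcal Af)_n=\lambda P_nh_{n+1}f_{n+1}-\lambda P_{n-1}h_nf_n,\qquad P_{-1}=0.$$
It follows that $(\mathcal A\omega)_n=\delta_ng_n$, except for $n=0$ in Case B, where $(\mathcal A\omega)_0\ge0\ge\delta_0g_0$. Let $\Gamma=\omega-w$. Then (\ref{3_gdot}) gives
\begin{equation}\label{3_AG}
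(\mathcal A\Gamma)_n=-(\dot g_n+\kappa g_n),
\end{equation}
with $\ge$ in the exceptional case. Since $w_n=g_n-g_{n-1}$, we obtain
\begin{equation}\label{3_Gdot}
\dot\Gamma_n+\kappa\Gamma_n\ge(\mathcal A\Gamma)_n-(\mathcal A\Gamma)_{n-1}+\dot\omega_n+\kappa\omega_n,\qquad n\ge1.
\end{equation}
The term $\dot\omega_n$ is nonlocal, but Lemma \ref{lemma2} bounds it below by a local one. The $j$th term of (\ref{3_omega}), including the prefactor, has logarithmic derivative $r_j+s_j-r_{n-1}-r_n$. In Case A this is at least $s_{n-1}-r_{n-1}=\dot g_{n-1}/g_{n-1}$. In Case B it is at least $s_n-r_n=\dot g_n/g_n$. Using (\ref{3_AG}) once more, (\ref{3_Gdot}) becomes
\begin{eqnarray*}
\dot\Gamma_n&\ge&(\mathcal A\Gamma)_n-\Big(1+\frac{\omega_n}{g_{n-1}}\Big)(\mathcal A\Gamma)_{n-1}-\kappa\Gamma_n\qquad\textrm{(Case A)},\\
\dot\Gamma_n&\ge&\Big(1+\frac{\omega_n}{|g_n|}\Big)(\mathcal A\Gamma)_n-(\mathcal A\Gamma)_{n-1}-\kappa\Gamma_n\qquad\textrm{(Case B)}.
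\end{eqnarray*}
Where $\Gamma_n<0$ we have $0\le\omega_n<w_n\le|a-1|$, so the factors in large parentheses are bounded there, on bounded time intervals. Both inequalities then have the form required in Lemma \ref{lemma1}, with $C_n\ge d_n/q_{n-1}$ and $B_n=O(d_{n-1})$. Also $\Gamma_n\ge-|a-1|$ and $\Gamma_n(0)=\omega_n(0)\ge0$. Hence $\Gamma\ge0$, which proves the lemma.

Next let $y_n=P_n/P_{n-1}=\lambda q_{n-1}/d_n$. By (\ref{3_gdot}) and Lemma \ref{lemma2}, $y_n(t)$ is nonincreasing in $t$ in Case A and nondecreasing in Case B. It starts from $\lambda a/d_n$, which decreases strictly with $n$, and by (\ref{3_g}) it tends to $\lambda/d_n$.

\begin{lemma}\label{lemma4}
There are no $n\ge1$ and $t\ge0$ for which
\begin{equation}\label{3_trough}
y_n(t)\le1\le y_{n+1}(t).
\end{equation}
\end{lemma}

Whenever (\ref{3_trough}) holds, Lemma \ref{lemma3} gives
\begin{equation}\label{3_lower}
\lambda\omega_n\ge\lambda w_n=d_{n+1}y_{n+1}-d_ny_n\ge\Delta_n\ge\kappa.
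\end{equation}
In Case A take the smallest $n$ for which (\ref{3_trough}) ever holds. As $y_n(0)>y_{n+1}(0)\ge1$, we may go back in time until $y_n=1$, and (\ref{3_trough}) remains true. By minimality $y_j\ge1$ for all $j\le n$, so $P_j\le P_{n-1}$ for $j\in I_n$. Then $\lambda\omega_n\le\kappa(h_n-h_0)/h_n<\kappa$, contradicting (\ref{3_lower}).

In Case B we have $y_j<\lambda/d_j$, so there is a largest $n$ for which (\ref{3_trough}) ever holds. As $y_{n+1}(0)<y_n(0)\le1$, we may go back in time until $y_{n+1}=1$. By maximality $y_j<1$ for all $j\ge n+2$. Thus $P_j\le P_{n-1}$ for $j\in I_n$, strictly so if $j\ge n+2$, and $\lambda\omega_n<\kappa\sum_{j\ge n}|u_j|/h_n\le\kappa$. This again contradicts (\ref{3_lower}), and the lemma follows.

We can now establish Theorem \ref{theorem1}(i). Let $p_n=p_{n_0,n}(t)$ be the distribution of $N(t)$ given $N(0)=n_0$. If it is not unimodal, then $p_{n-1}>p_n\le p_{n+1}$ for some $n\ge1$. We claim that there are $a$ and $t'>t$ such that
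\begin{equation}\label{3_peak}
y_n(t')\ge1>y_{n+1}(t').
\end{equation}
If $d_{n+1}>\lambda$, we use (\ref{3_g}) to choose $a\ge2$ with $y_{n+1}(t)>1$. There is a last time at which $y_{n+1}=1$, and at that time $y_n>1$ by Lemma \ref{lemma4}. Then (\ref{3_peak}) holds slightly later. If $d_{n+1}\le\lambda$, then $d_n<\lambda$. As $a\to0$ we have
$$y_n(t)\to\frac{p_{0,n}(t)}{p_{0,n-1}(t)}\le\frac{p_n}{p_{n-1}}<1,$$
where the first inequality is total positivity of order two. So for small $a$ there is a time $t'>t$ with $y_n(t')=1$, and Lemma \ref{lemma4} gives (\ref{3_peak}). But (\ref{3_peak}) implies that $p/P(t')$ has a strict local minimum at $n$, contrary to (\ref{2_ratio}).

For Theorem \ref{theorem1}(ii) we let $\lambda\to\infty$ with
$$d_n=\lambda+\sqrt\lambda\;b\big((n-n_\lambda)/\sqrt\lambda\big),$$
where the real number $n_\lambda$ is chosen so that $d_0=0$. Then (\ref{2_pinch}) holds. The process $(N-n_\lambda)/\sqrt\lambda$ has jumps $\pm\lambda^{-1/2}$, drift $-b(x)$ and infinitesimal variance $2+b(x)/\sqrt\lambda$. Started at the lattice point nearest $x_0$, it converges weakly to (\ref{2_sde}) (\cite{eth}, Theorem 7.4.1). Spreading each atom uniformly over a lattice cell gives a unimodal density, and weak limits of unimodal distributions are unimodal (\cite{dha}, chapter 1). This completes the proof of Theorem \ref{theorem1}.

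\section{Analysis for fixed $\beta$}

Here we prove Theorem \ref{theorem2}, so that $b$ is given by (\ref{2_b}) with $\beta>0$ and $0\le\eta<1$. We write $y$ for $x_0$ and set $k(x,y,t)=e^{U(x)}p(x,t;y)$. We recall some standard consequences of the spectral representation (\cite{ito}, section 4.11). The kernel $k$ is positive and symmetric, and $k_t=k_{xx}-bk_x$. Its derivatives of order at most two in each of $x$ and $y$ are continuous, and analytic in $t>0$. The function $k(y,y,\cdot)$ is completely monotone and not constant. Finally, as $t\to\infty$, $k$ tends to a positive constant and $k_x\to0$, locally uniformly.

\begin{lemma}\label{lemma5}
Fix $x$ and $j\in\{1,2\}$, and let $f(y,t)=\sum_{i=0}^jc_i\,\partial_x^ik(x,y,t)$, with the $c_i$ not all zero. Then $f,f_y,\dots,\partial_y^jf$ have no common zero. The same holds with $x$ and $y$ interchanged.
\end{lemma}

Since $f(\cdot,t)$ is a limit of linear combinations of $j+1$ functions $k(x_i,\cdot,t)$, it has at most $j$ sign changes. Also $f\not\equiv0$, because $\int f\varphi\,e^{-U}dy\to\sum c_i\varphi^{(i)}(x)$ as $t\to0$ for test functions $\varphi$. Suppose that $(y_0,t_0)$ is a common zero, and consider there the sequence $f,f_y,f_t,f_{ty},f_{tt},\dots$, indexed from zero. If all its terms vanished, then $f=f_y=0$ along $y=y_0$. Holmgren's uniqueness theorem, applied on each side of $y=0$, would then give $f\equiv0$. So there is a first nonzero term $c$, and its index $l$ exceeds $j$. Repeated integration of $(e^{-U}f_y)_y=e^{-U}f_t$ shows that
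$$\partial_t^if(y,t_0)\sim c\,\frac{(y-y_0)^{l-2i}}{(l-2i)!},\qquad y\to y_0,\quad 2i\le l.$$
By Taylor's formula in $t$ we then have
$$\rho^{-l}f(y_0+\rho Y,t_0-\rho^2)\to c\sum_{2i\le l}\frac{(-1)^iY^{l-2i}}{i!\,(l-2i)!},\qquad\rho\to0^+.$$
This is a rescaled Hermite polynomial, with $l>j$ sign changes. The contradiction proves the lemma.

We now set $v=p_x/p=k_x/k-b$ and $r=p_t/p=k_t/k$. Then
\begin{equation}\label{4_basic}
v_t=r_x,\qquad v_y>0,\qquad(e^Up_x)_x=e^U(r-b')\,p.
\end{equation}
Here $v_y\ge0$ by total positivity, and equality is excluded by Lemma \ref{lemma5} with $j=1$. At a critical point of $p(\cdot,t)$ the last identity gives $v_x=r-b'$, with one-sided derivatives at $x=0$.

\begin{lemma}\label{lemma6}
Fix $y$ and $t$. Then $r(y)<0$, and $r(x_2)\le\max\{r(x_1),r(x_3)\}$ for $x_1<x_2<x_3$. If $r(x)\ge0$, then $r_x<0$ on $(-\infty,x]$ when $x<y$, and $r_x>0$ on $[x,\infty)$ when $x>y$.
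\end{lemma}

The first assertion follows from complete monotonicity. For any $c$, the function $k_t-ck=k_{yy}-b(y)k_y-ck$ is a limit of three-point differences in $y$ whose weights have the signs $+,-,+$. So it cannot have the signs $-,+,-$ in $x$, which is the second assertion. If $x<y$ and $r(x)\ge0$, these two facts show that $r$ is nonincreasing on a neighborhood of $(-\infty,x]$. A zero of $r_x$ there would also be a zero of $r_{xx}$, and hence a triple zero of some $k_t-ck$, contrary to Lemma \ref{lemma5}. The case $x>y$ is symmetric.

\begin{lemma}\label{lemma7}
Let $z$ be a critical point of $p(\cdot,t)$. Then $r(z)<1$. If also $z\ge0$ and $r(z)\ge\eta$, then $z<y$, $r_x(z)<0$, and $e^Up_x$ is strictly increasing on $[0,z]$, so that $p_x<0$ on $[0,z)$.
\end{lemma}

Suppose that $r(z)\ge1$, or that $z\ge0$, $r(z)\ge\eta$ and $z>y$. By Lemma \ref{lemma6} we then have $r\ge b'$ on the half-line that starts at $z$ and does not contain $y$. By (\ref{4_basic}), $p\ge p(z)$ on this half-line, which is impossible for a probability density. The remaining statements follow from Lemma \ref{lemma6} and (\ref{4_basic}).

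We call a critical point $z>0$ with $r(z)>\eta$ a \emph{trough}. It is a nondegenerate local minimum, and by Lemma \ref{lemma7} there is at most one. There are no other local minima. Indeed, at a critical point $z\le0$ we have $v_x(z^-)=r-1<0$, and at one with $z>0$ and $r<\eta$ we have $v_x<0$. Furthermore, since $r_x(z)<0$, (\ref{4_basic}) shows that
\begin{equation}\label{4_degen}
z\ge0,\ v(z)=0,\ r(z)=\eta\quad\Longrightarrow\quad v(x)<0\ \textrm{ for all $x\ge0$ near $z$, $x\ne z$.}
\end{equation}
Hence $p$ is unimodal unless there is a trough $z$. In that case it has one maximum on each side of $z$, and the left one lies in $x<0$ because $p_x<0$ on $[0,z)$. This is Theorem \ref{theorem2}(i).

We next follow the initial states for which $x=0$ is a critical point.

\begin{lemma}\label{lemma8}
For each $t>0$ there is a unique $\xi(t)$ with $v(0,t;\xi(t))=0$. The function $R(t)=r(0,t;\xi(t))$ is continuous and strictly increasing, and $R(t)<\eta$ for small $t$. If $R(t)\ge\eta$, then $\xi(t)>0$ and $\xi'(t)>0$.
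\end{lemma}

At $x=0$ the quantity $\partial_x\log\mathrm E_x[e^{aX(t)}]$ is a weighted average of $v(0,t;y)+\beta$ over $y$. It vanishes for $a=0$. For $a>0$ it is at least $ae^{-t}$, since two solutions of (\ref{2_sde}) with the same noise approach each other at rate at most one. So $v(0,t;\cdot)$ takes both signs, and as $v_y>0$ it has a unique zero $\xi(t)$, of class $C^1$. The last sentence of the lemma follows from Lemma \ref{lemma7} and $\xi'=-r_x/v_y$.

For $t<t'$ the function $\log[k(x,\xi(t),t)/k(x,\xi(t'),t')]$ has at $x=0$ a vanishing first derivative, and second derivative $R(t)-R(t')$. Thus $R(t)\le R(t')$ by (\ref{2_ratio}). If $R'(t_0)=0$, the gradients in $(y,t)$ satisfy $\nabla r=c\,\nabla v$ at $(\xi(t_0),t_0)$ for some $c$. Taking $x=0$, the function
$$f=k\,[r-R(t_0)-cv]=k_{xx}-(\beta+c)k_x+[c\beta-R(t_0)]\,k$$
then has $f=f_y=f_t=0$ at this point, and hence $f_{yy}=0$. This contradicts Lemma \ref{lemma5}, so $R'>0$.

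Finally, $\sqrt t\,k(\sqrt t\,x,\sqrt t,ts)$ corresponds to the drift $-\sqrt t\,b(\sqrt t\,x)$. As $t\to0$ it converges to $(4\pi s)^{-1/2}e^{-(x-1)^2/(4s)}$, and by interior parabolic estimates so do its first derivatives. Hence $v(0,t;\sqrt t)>0$ and $r(0,t;\sqrt t)<0$ for small $t$. If $R(t)\ge\eta$ for such $t$, then $0<\xi(t)<\sqrt t$. But $r$ is symmetric in $(x,y)$, so Lemma \ref{lemma6} gives $r(0,t;y)<0$ for all $0\le y\le\sqrt t$, a contradiction. This proves the lemma.

We define $t_*>0$ by $R(t_*)=\eta$ and set $x_*=\xi(t_*)$. If $R<\eta$ for all $t$ we set $t_*=\infty$.

\begin{lemma}\label{lemma9}
Start from parameters $(y,t)$ with a trough, and either increase $y$ or decrease $t$. If $(\bar y,\bar t)$, with $\bar t>0$, is the first point reached that has no trough, then $\bar y=\xi(\bar t)$ and $\bar t>t_*$.
\end{lemma}

By the implicit function theorem the parameters with a trough form an open set, on which $z_y=-v_y/v_x<0$ and $z_t=-r_x/v_x>0$. So $z$ decreases to a limit $\bar z\ge0$, which is a critical point for $(\bar y,\bar t)$ with $r(\bar z)\ge\eta$. Suppose that $r(\bar z)=\eta$. By (\ref{4_degen}), $v\le0$ on a neighborhood of $\bar z$ in $[0,\infty)$, and we may assume that $v_y>0$ and $v_t<0$ there. Then $v<0$ on this neighborhood just before $(\bar y,\bar t)$ is reached, contradicting $z\to\bar z$. Hence $r(\bar z)>\eta$. As $\bar z$ is not a trough we must have $\bar z=0$, and the lemma follows.

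Now suppose that there is a trough at $(y,t)$. By Lemma \ref{lemma7} this requires $y<\xi(t)$, so the trough must disappear when $y$ is increased. Lemma \ref{lemma9} then gives $t>t_*$. In particular, if $t_*=\infty$ the density is always unimodal. If instead we decrease $t$, the trough persists down to a time $t_->t_*$ with $\xi(t_-)=y$. Since $\xi$ is strictly increasing on $[t_*,\infty)$, we have $y>x_*$, and $t_-$ depends only on $y$. The bimodal times therefore form an open interval with left endpoint $t_-$. It is bounded, because a trough lies in $(0,y)$ and $v\to-b<0$ uniformly on $[0,y]$ as $t\to\infty$.

Conversely, let $t_*<\infty$. Since $v(0,t;y)\to-\beta$ for each $y$, we have $\xi(t)\to\infty$. So every $y>x_*$ equals $\xi(t_-)$ for some $t_->t_*$. At that time $v(0)=0$, $v_x(0^+)>0$ and $v_t(0)<0$. Slightly later $v(0)<0<v(x)$ for some $x>0$, and $p$ is not unimodal. This proves Theorem \ref{theorem2}(ii).

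For part (iii) take $\eta=0$, $x_0\to\infty$ and $t=(x_0-\sqrt{x_0})/\beta$. Let $B(t)=x_0-\beta t+\sqrt2\,W(t)$, which coincides with $X$ until it first reaches $0$. Afterwards $X$ is an ergodic diffusion started from $0$, and the supremum of $B$ is exponentially distributed. Hence $X(t)-B(t)^+$ is tight, and
\begin{equation}\label{4_clt}
X(t)/\sqrt{x_0}\Rightarrow\big(1+\sqrt{2/\beta}\,Z\big)^+,
\end{equation}
with $Z$ standard normal. The limit has an atom at $0$ and a strictly increasing density on $(0,1)$, so it is not unimodal. Then neither is $p(\cdot,t;x_0)$ for large $x_0$. This completes the proof of Theorem \ref{theorem2}.

\section{Analysis for large and small $\beta$}

To prove Theorem \ref{theorem3} we evaluate $\xi$ and $R$ from the Laplace transform $\widehat p(x,\theta)=\int_0^\infty e^{-\theta t}p(x,t)\,dt$. Let $\phi$ and $\psi$ be the positive increasing and decreasing solutions of $F''-bF'=\theta F$, with $\phi(0)=\psi(0)=1$. We set $\zeta=-\psi'(0)$, and write $\gamma_c$ for the value of $\phi'(0)$ when $b=\beta+cx$ on $x<0$. For $x_0>0$ the Green's function formula (cf.\ \cite{lee}, \cite{lee2}) gives
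\begin{equation}\label{5_green}
\widehat p(0,\theta)=\frac{\psi(x_0)}{\gamma_1+\zeta},\qquad\widehat p_x(0,\theta)=(\gamma_1-\beta)\,\widehat p(0,\theta).
\end{equation}
Explicitly, $\gamma_0=\beta/2+\sqrt{\theta+\beta^2/4}$, and for $c>0$
\begin{equation}\label{5_gamma}
\gamma_c(\theta)=\frac{\int_0^\infty u^{\theta/c}\,e^{(\beta u-u^2/2)/c}\,du}{\int_0^\infty u^{\theta/c-1}\,e^{(\beta u-u^2/2)/c}\,du},\qquad\gamma_c(\theta+c)=\beta+\frac\theta{\gamma_c(\theta)}.
\end{equation}
The recurrence follows by integration by parts, and it holds also for $c=0$. When $\eta=0$ we have $\zeta=\gamma_0-\beta$ and $\psi(x_0)=e^{-\zeta x_0}$.

For $x>0$, $\phi(-x)$ and $\psi(x)$ are Laplace transforms of hitting times of $0$. So $\gamma_c=\lim_{x\downarrow0}[1-\phi(-x)]/x$ and $\zeta$ are limits of Bernstein functions, and hence Bernstein functions \cite{sch}. By the L\'evy-Khintchine representation any such function satisfies
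\begin{equation}\label{5_bern}
\Re\,\gamma(\theta)\ge\gamma(\Re\,\theta)\ge0,\qquad|\gamma^{(j)}(\theta)|\le|\gamma^{(j)}(\Re\,\theta)|\quad(j\ge1,\ \Re\,\theta>0).
\end{equation}

\begin{lemma}\label{lemma10}
Fix $c\in[0,1]$ and $j\ge1$. As $\beta\to\infty$, uniformly on the line $\Re\,\theta=1$,
\begin{equation}\label{5_exp}
\gamma_c(\theta)=\beta+\sum_{i=1}^{j-1}Q_i\,\beta^{1-2i}+O\big(|\theta|^j\beta^{1-2j}\big).
\end{equation}
Here $Q_i$ is a polynomial of degree $i$ in $\sigma=\theta-c$, with
$$Q_1=\sigma,\quad Q_2=-\sigma(\sigma-c),\quad Q_3=\sigma(\sigma-c)(2\sigma-3c),\quad Q_4=-5\sigma^4+\cdots.$$
\end{lemma}

On the disc $|\theta-1|\le1/2$ an expansion in odd powers of $\beta$, with polynomial coefficients, follows from the Laplace method applied to (\ref{5_gamma}), or from the binomial series if $c=0$. The recurrence determines the $Q_i$. By Cauchy's estimates the remainder in (\ref{5_exp}) and its first $j$ derivatives are $O(\beta^{1-2j})$ at $\theta=1$. Its $j$th derivative is $\gamma_c^{(j)}$, which by (\ref{5_bern}) obeys the same bound on the whole line. Taylor's formula then gives the lemma.

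We first let $\beta\to\infty$. Let $p^0$ be the Gaussian density obtained when $b=\beta+\eta x$ for all $x$. Its variance is $V(t)=2\int_0^te^{-2\eta u}du$. By (\ref{5_green}),
\begin{equation}\label{5_T}
\widehat p(0,\theta)=T(\theta)\,\widehat{p^0}(0,\theta),\qquad T=1+\frac{\gamma_\eta-\gamma_1}{\gamma_1+\zeta}.
\end{equation}
We write $x_0=\beta\int_0^se^{\eta u}du$, so that the mean of $p^0$ reaches $0$ at time $s$, and we keep $s$ in a compact subset of $(0,\infty)$. With $t=s+\tau/\beta$ we set
$$G(\tau)=e^{s-t}p(0,t),\qquad G^0(\tau)=e^{s-t}p^0(0,t)=\frac{e^{-\tau/\beta}}{\sqrt{2\pi V(t)}}\exp\bigg[-\frac{\beta^2}{2V(t)}\Big(\int_0^{\tau/\beta}e^{-\eta u}du\Big)^2\bigg],$$
both taken as zero for $t\le0$. Then $G^0\to(2\pi V(s))^{-1/2}e^{-\tau^2/(2V(s))}$, locally uniformly with all derivatives. For some $c>0$ the exponent in square brackets is at most $-c\min(\tau^2,\beta^2)$, and it is at most $-c\beta^2/t$ when $t<s/2$. It follows that each derivative of $G^0$ is bounded in $L^1$, uniformly in $\beta$. So its Fourier transform decays uniformly faster than any power.

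We invert (\ref{5_green}) and (\ref{5_T}) along $\theta=1+i\beta\nu$, where $\theta-1$ acts as $\beta\,d/d\tau$. We write $O_*(\beta^{-j})$ for a multiplier bounded by $\beta^{-j}$ times a fixed polynomial in $|\nu|$. Applied to $G^0$, it yields a function that is uniformly $O(\beta^{-j})$, as is each of its derivatives. By Lemma \ref{lemma10} and (\ref{5_bern}),
$$\gamma_\eta-\gamma_1=(1-\eta)\beta^{-1}+O_*(\beta^{-2}),\qquad|\gamma_1+\zeta|\ge\gamma_1(1)\sim\beta.$$
Hence $T=1+O_*(\beta^{-2})$ and $G=G^0+O(\beta^{-2})$. Also
\begin{equation}\label{5_px}
e^{s-t}p_x(0,t)=G'-\beta^{-1}G''+O(\beta^{-2}),\qquad r(0,t)=1+\beta\,G'/G.
\end{equation}
Now fix $t$ and vary $x_0$ so that $\tau$ ranges over $[-1,1]$. By (\ref{5_px}), $p_x(0,t)$ changes sign at some $\tau=o(1)$, and there $\beta G'=G''+O(\beta^{-1})$. Therefore, locally uniformly in $t>0$,
\begin{equation}\label{5_lim}
\frac{\xi(t)}\beta\to\int_0^te^{\eta u}du,\qquad R(t)\to1-\frac1{V(t)}.
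\end{equation}
The equation $V(t)=1/(1-\eta)$ has a root exactly when $\eta<1/2$. Since $R$ is increasing, $t_*$ converges to this root. This proves Theorem \ref{theorem3}(iv), and gives the leading terms in (\ref{2_large}).

From now on $\eta=0$. Then $\gamma_1+\zeta=\beta+O_*(1)$, so that
\begin{equation}\label{5_T0}
T=1+\varepsilon+O_*(\beta^{-3}).
\end{equation}
Thus for bounded $\tau$ and $j\ge1$, the derivatives $\ell_j=(\log G)^{(j)}$ differ from those of $\log G^0$ by $O(\beta^{-3})$. We evaluate them at $(x_0,t)=(x_*,t_*)$, using
$$\partial_t\log p^0(0,t)=\frac{x_0^2-\beta^2t^2-2t}{4t^2}.$$
The condition $r=0$ gives $\ell_1=-1/\beta$ and $x_0^2=\beta^2t^2+2t+O(\varepsilon)$. Hence
\begin{equation}\label{5_ell}
\ell_2=-\frac1{2t}-\frac\varepsilon{2t^2}+O(\beta^{-3}),\qquad\ell_3=\frac3{2t^2\beta}+O(\beta^{-3}),\qquad\ell_4=O(\varepsilon).
\end{equation}
Let $G_j=G^{(j)}/G$. By Lemma \ref{lemma10} with $j=5$, the condition $p_x(0,t)=0$ reads
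\begin{equation}\label{5_cond}
\beta G_1-G_2+\beta^{-1}(G_1+2G_3)-5\varepsilon(G_2+G_4)=O(\beta^{-3}).
\end{equation}
Here $G_1=-1/\beta$, $G_2=\ell_2+\varepsilon$ and $G_3=\ell_3+3\ell_1\ell_2+\ell_1^3=O(1/\beta)$. So first $\ell_2=-1+O(\varepsilon)$ and $t=1/2+O(\varepsilon)$. Then $G_3=9/\beta+O(\beta^{-3})$ and $G_4=3+O(\varepsilon)$, and (\ref{5_cond}) gives $\ell_2=-1+6\varepsilon+O(\beta^{-3})$. By (\ref{5_ell}) we get $t_*=1/2+4\varepsilon+O(\beta^{-3})$. As $x_*=\beta t_*+1/\beta+O(\beta^{-3})$, we have established (\ref{2_large}).

For $x\ge0$ the difference $\widehat p-\widehat{p^0}$ is a multiple of $e^{-\beta x}\psi(x)$, so it equals $(T-1)e^{-\gamma_0x}\,\widehat{p^0}(0,\theta)$. Applying $\beta\,\partial_x$ at $x=\chi/\beta$ and using (\ref{5_T0}) yields the multiplier $-e^{-\chi}+O_*(1/\beta)$. Since $\beta p^0_x/p^0=-(\chi+S)/(2t)$ when $t=X_0+\varepsilon S$, this proves (\ref{2_profile}).

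Let $X_0>1/2$. Then $\Phi(0)=-1-S/(2X_0)$, and the maximum of $\Phi$ is $-[S+1+\log(2X_0)]/(2X_0)$. If $S<-2X_0$, then $p_x(0,t)>0$ for large $\beta$ and there is no trough. If $-2X_0<S<-1-\log(2X_0)$, then $\Phi$ changes from negative to positive and there is one. If $S>-1-\log(2X_0)$, then $\Phi<0$, so a trough $z$ would have $\beta z\to\infty$. By Lemma \ref{lemma7}, $e^\chi\Phi(\chi)=\lim\beta e^Up_x/p(0,t)$ would then be nondecreasing on $[0,\infty)$, which it is not. As the bimodal times form an interval, (\ref{2_window}) follows.

We next let $\beta\to0$. The recurrence in (\ref{5_gamma}) shows that $\gamma_1$ is analytic near $(\theta,\beta)=(0,0)$ and vanishes at $\theta=0$. By (\ref{5_bern}),
$$\gamma_1=c_1\theta-c_2\theta^2+O(|\theta|^3),$$
uniformly for $\Re\,\theta>0$ and small $\beta$. At $\beta=0$ we have $\gamma_1=\sqrt2\,\Gamma(\frac{1+\theta}2)/\Gamma(\frac\theta2)$, so that $c_1\to\sqrt{\pi/2}$ and $c_2\to\sqrt{\pi/2}\,\log2$.

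Set $L=\beta^{-1/4}$, $x_0=aL$, $t=sL^2$ and $H(s)=L\,p(0,t)$, with $a$ in a compact subset of $(0,\infty)$. The Laplace transform of $H$ at $\vartheta=L^2\theta$ is $e^{-aL\zeta}/(L\zeta+L\gamma_1)$, where $L\zeta=\sqrt{\vartheta+L^{-6}/4}-L^{-3}/2$. On $\Re\,\vartheta=1$ it tends to $e^{-a\sqrt\vartheta}/\sqrt\vartheta$, and since $\Re\,\gamma_1\ge0$ it is uniformly $O(e^{-c\sqrt{|\vartheta|}})$. Hence $H\to(\pi s)^{-1/2}e^{-a^2/(4s)}$, locally uniformly with all derivatives, and by (\ref{5_green})
$$L^5p_x(0,t)=c_1L^2H'-c_2H''-H+O(L^{-2}).$$
For fixed $s$ this changes sign at $a=\sqrt{2s}+o(1)$, where $H''/H\to-1/(2s^2)$. Thus, locally uniformly in $s>0$,
$$\xi(t)\sim\sqrt{2t},\qquad c_1L^4R(t)=c_1L^2\frac{H'}H=1-\frac{c_2}{2s^2}+o(1).$$
Since $R$ is increasing, $t_*\sim L^2\sqrt{c_2/2}$ and $x_*^4\sim2c_2L^4$. This is (\ref{2_small}), and completes the proof of Theorem \ref{theorem3}.

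It remains to deduce Theorem \ref{theorem4}. In the Erlang A queue $d_n=\min(n,m)+\eta(n-m)^+$, whose increments are $1$ and $\eta$. So (i) implies (ii) by Theorem \ref{theorem1}. Next, (ii) implies (iii) by the limit theorems in \cite{hal} and \cite{gar}, because unimodality survives weak limits. By Theorems \ref{theorem2}(iii) and \ref{theorem3}(iv), statement (iii) fails for $0\le\eta<1/2$. Finally, if $X$ has parameters $(\beta,\eta)$ with $\eta>0$, then $-\sqrt\eta\,X(t/\eta)$ is a diffusion of the same form with parameters $(-\beta/\sqrt\eta,1/\eta)$. Hence (iii) fails also for $\eta>2$, and so (iii) implies (i).

\end{document}
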